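# A short proof of strong large deviations for arbitrary sequences of random variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the first-order tail expansions of Joutard (Ann. Inst. Stat. Math. 65:49–67, 2013). As in that paper, the normalized cumulant generating functions are assumed to be analytic and uniformly bounded and to have a two-term expansion with positive limiting variance. The tilted characteristic functions are assumed to be small away from the origin. After the tilted law is multiplied by one explicit positive function, the result follows from Lévy's continuity theorem. No local limit theorem, smoothing inequality or Edgeworth expansion is invoked. The same argument covers absolutely continuous variables and lattice variables with vanishing span, and the two-term expansion is only required to hold pointwise.

**Keywords** Large deviations · Bahadur–Rao theorem · Continuity theorem · Cumulant generating function

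## 1 Introduction

Consider the mean $\overline X_n$ of $n$ independent copies of a centered, non-lattice random variable whose cumulant generating function (c.g.f.) $\varphi$ is finite on $(-\alpha,\alpha)$. Take $\tau\in(0,\alpha)$ and $a=\varphi'(\tau)$. By Cramér's theorem, $\mathbb P(\overline X_n\ge a)$ decays at the exponential rate $I(a)=\tau a-\varphi(\tau)$. Bahadur and Rao (1960) found the factor in front of the exponential:

$$
\mathbb P(\overline X_n\ge a)=\frac{\exp(-nI(a))}{\tau\sqrt{2\pi n\varphi''(\tau)}}\,[1+o(1)]. \tag{1}
$$

Strong large deviation results such as (1) hold well beyond sample means. Chaganty and Sethuraman (1993) treated arbitrary sequences, with a rate function depending on $n$. Joutard (2013a) obtained a fixed rate function and an explicit constant by assuming an expansion of the normalized c.g.f., and Joutard (2013b) derived higher-order terms from an Edgeworth expansion. Féray et al. (2016) proved related results for mod-$\phi$ convergent sequences by means of Berry–Esseen estimates. Fernando and Hebbar (2018) worked under spectral assumptions.

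Our subject is the main theorem of Joutard (2013a). Its original proof starts with a central limit theorem for the exponentially tilted law. It then relies on three results of Chaganty and Sethuraman (1993): a criterion for bounding characteristic functions (their Theorem 2.6), a local limit theorem with a uniform bound for pseudo-densities (their Theorem 2.3), and a passage from pseudo-densities to the tail (their Theorem 2.7). We replace this chain by one dominated convergence argument and one use of the continuity theorem.

The main device is borrowed from the local limit theory of i.i.d. sums. To prove the local limit theorem of Shepp (1964), Breiman (1968, Chap. 10) weights the measures by a function with compactly supported Fourier transform and applies the continuity theorem; see also Durrett (2019, Sect. 3.5). Delbaen et al. (2015) use test functions of this type for general sequences, and our Lemma 2 is the standard computation behind all these proofs. The resulting local limit theorems concern bounded sets, so a further estimate is needed to reach a tail probability. We bypass both the local limit theorem and that estimate. If the weight is strictly positive and decays like $x^{-2}$, then the tail probability is already the integral of a *bounded* function against the weighted measure.

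We also settle a point of uniformity. Joutard (2013a) assumes the expansion of the c.g.f. at each fixed point, but the proof of Lemma 1 there applies it at points that move with $n$. Our Lemma 1 shows that the pointwise assumption suffices. It combines Fatou's lemma with the classical two-constants argument (see Ransford 1995, Chap. 4).

The assumptions and theorems are stated in Sect. 2. Section 3 contains the two lemmas, and Sect. 4 completes the proofs.

## 2 Main results

### 2.1 Notation and assumptions

We are given real random variables $Z_n$ and positive numbers $b_n\to\infty$. Put

$$
m_n(t)=\mathbb E\{\exp(tb_nZ_n)\},\qquad \varphi_n(t)=b_n^{-1}\log m_n(t).
$$

Suppose that $\varphi_n$ converges pointwise on an interval $(-\alpha,\alpha)$ to a differentiable function $\varphi$. Fix $a>\varphi'(0)$ such that $a=\varphi'(\tau_a)$ for some $\tau_a\in(0,\alpha)$. We use the following assumptions.

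**(A.1)** For large $n$, the functions $\varphi_n$ extend analytically to $D=\{z\in\mathbb C:|z|<\alpha\}$ and are bounded there by a constant independent of $n$.

**(A.2)** We have $\varphi''(\tau_a)>0$. Moreover, for some $\alpha_0\in(0,\alpha-\tau_a)$ and some real function $H$,

$$
\varphi_n(t)=\varphi(t)+b_n^{-1}H(t)+o(b_n^{-1}) \tag{2}
$$

at each fixed $t\in(\tau_a-\alpha_0,\tau_a+\alpha_0)$.

**(A.3)** For some $\delta_0>0$ and all $0<\delta<\delta_0<\lambda$,

$$
\sup_{\delta<|t|\le\lambda\tau_a}\left|\frac{m_n(\tau_a+it)}{m_n(\tau_a)}\right|=o(b_n^{-1/2}).
$$

These are the assumptions of Joutard (2013a), without the requirements that $\varphi$ be $C^3$ and $H$ be $C^1$. The first follows from (A.1), and the second is not needed.

### 2.2 First-order expansions

Write $I(a)=\tau_aa-\varphi(\tau_a)$ and $\sigma_a=\sqrt{\varphi''(\tau_a)}$. The following statement contains Theorem 1 of Joutard (2013a), where the law of $Z_n$ is also required to have an absolutely continuous component.

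**Theorem 1** *Under* (A.1)–(A.3), *as $n\to\infty$,*

$$
\mathbb P(Z_n\ge a)=\frac{\exp(-b_nI(a)+H(\tau_a))}{\sigma_a\tau_a\sqrt{2\pi b_n}}\,[1+o(1)]. \tag{3}
$$

When $b_nZ_n$ is lattice-valued with span $s_n$, Theorem 2 of the same paper replaces (A.3) by the following condition.

**(A′.3)** For some $\delta_1>0$ and all $0<\delta<\delta_1$,

$$
\sup_{\delta<|t|\le\pi/s_n}\left|\frac{m_n(\tau_a+it)}{m_n(\tau_a)}\right|=o(b_n^{-1/2}).
$$

**Theorem 2** *If $b_nZ_n$ is lattice-valued with span $s_n\to0$, then* (A.1), (A.2) *and* (A′.3) *imply* (3).

*Remark 1* The proofs use (A.1) only near $\tau_a$. They remain valid if $D$ is replaced by any open disc centered at $\tau_a$, after decreasing $\alpha_0$ if necessary.

### 2.3 Example

Theorem 1 places no condition on the type of the distribution, so it yields (1) for every non-lattice law, including discrete and singular ones. Take $Z_n=\overline X_n$ and $b_n=n$. Then $\varphi_n=\varphi$, and (A.2) holds with $H=0$. The moment generating function $m$ of one summand is analytic and nonzero near $\tau_a$, which gives (A.1) in the form of Remark 1. The tilted law of a summand is non-lattice, so $|m(\tau_a+it)|<m(\tau_a)$ for $t\neq0$. By compactness, the supremum in (A.3) decays geometrically.

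## 3 Lemmas

From now on $\tau=\tau_a$, $\sigma=\sigma_a$, and $n$ is large. Besides basic integration theory and Fourier inversion, we use three textbook results.

* *Vitali's theorem.* If uniformly bounded analytic functions on an open disc converge at every point of a segment in it, then they converge locally uniformly, with all their derivatives, to an analytic function.

* *Jensen's inequality* (Garnett 2007, Chap. II). If $F$ is bounded and analytic in the upper half-plane and continuous up to the real axis, then
$$
\log|F(i)|\le\int_{\mathbb R}\log|F(x)|\,\frac{dx}{\pi(1+x^2)},\qquad\text{where }\log0=-\infty .
$$

* *Lévy's continuity theorem* (Durrett 2019, Sects. 3.2–3.3, after dividing by the total masses). Let $\nu_n,\nu$ be finite, nonzero, positive measures on $\mathbb R$. If the Fourier transforms of $\nu_n$ converge pointwise to that of $\nu$, then $\int g\,d\nu_n\to\int g\,d\nu$ for every bounded Borel function $g$ that is continuous at $\nu$-almost every point.

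By (A.1) and Vitali's theorem, $\varphi$ extends analytically to $D$, and

$$
\varphi_n\to\varphi\quad\text{locally uniformly in }D,\text{ with all derivatives.} \tag{4}
$$

Also, $m_n$ is analytic in the strip $|\operatorname{Re}z|<\alpha$, so $m_n=\exp(b_n\varphi_n)$ on $D$ by the identity theorem. Fix $r\in(0,\alpha_0)$. The closed disc $|z-\tau|\le r$ then lies in $D$.

The first lemma shows that the tilted law is correctly centered.

**Lemma 1** *Under* (A.1) *and* (A.2), $\sqrt{b_n}\,(\varphi_n'(\tau)-a)\to0$.

*Proof* Let $u_n=\varphi_n-\varphi$ and consider the analytic functions

$$
v_n(z)=\frac{u_n(\tau+z)-u_n(\tau)}{z}=\int_0^1u_n'(\tau+sz)\,ds,\qquad|z|\le r .
$$

Then $v_n(0)=\varphi_n'(\tau)-a$. By (4), $|v_n|\le1$ for large $n$. By (2), $v_n(t)=O(b_n^{-1})$ for each fixed $t\in(0,r)$.

For $\operatorname{Im}z>0$, the number $3-z^2$ avoids $(-\infty,0]$, so its principal square root has positive real part. Hence

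$$
\psi(z)=r\,\frac{2-\sqrt{3-z^2}}{2+\sqrt{3-z^2}}
$$

is analytic in the upper half-plane, satisfies $|\psi|\le r$, and extends continuously to the real axis. Moreover, $\psi(i)=0$, and $\psi(x)\in(0,r)$ for $-\sqrt3<x<\sqrt3$. Jensen's inequality for $v_n\circ\psi$ gives

$$
\frac{\log|v_n(0)|}{\log b_n}\le\int_{\mathbb R}\frac{\log|v_n(\psi(x))|}{\log b_n}\,\frac{dx}{\pi(1+x^2)} .
$$

The first factor under the integral is nonpositive, and its upper limit is at most $-1$ when $|x|<\sqrt3$. By Fatou's lemma, the upper limit of the left-hand side is at most $-\frac2\pi\arctan\sqrt3=-\frac23$. Since $\frac23>\frac12$, the lemma follows. $\square$

*Remark 2* If $H$ is continuous and (2) is taken to hold uniformly near $\tau$, this proof reduces to one line. Indeed, Taylor's formula and (4) then give

$$
\sqrt{b_n}\,u_n'(\tau)=b_n[u_n(\tau+b_n^{-1/2})-u_n(\tau)]+o(1)=H(\tau+b_n^{-1/2})-H(\tau)+o(1)\to0 .
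$$

Now let $Y_n=b_n(Z_n-a)$. Its tilted law and the characteristic function of that law are

$$
Q_n(dx)=\frac{e^{\tau x}\,\mathbb P(Y_n\in dx)}{\mathbb E\{e^{\tau Y_n}\}},\qquad
f_n(t)=e^{-itab_n}\,\frac{m_n(\tau+it)}{m_n(\tau)} .
$$

**Lemma 2** *Under* (A.1)–(A.3), *every continuous function $h$ with compact support satisfies*

$$
\sigma\sqrt{2\pi b_n}\int_{\mathbb R}h(t)f_n(t)\,dt\to2\pi h(0).
$$

*Proof* For $|t|\le r$, Taylor's formula gives

$$
f_n(t)=\exp\left(itb_n(\varphi_n'(\tau)-a)-b_nt^2\int_0^1(1-s)\,\varphi_n''(\tau+ist)\,ds\right). \tag{5}
$$

By Lemma 1 and (4), it follows that $f_n(y/\sqrt{b_n})\to e^{-\sigma^2y^2/2}$ for every real $y$.

By (4) again, there is a positive $\delta<\min(r,\delta_0)$ such that $\operatorname{Re}\varphi_n''(\tau+it)\ge\sigma^2/2$ for $|t|\le\delta$ and all large $n$. Since $\varphi_n'(\tau)$ is real, (5) yields $|f_n(y/\sqrt{b_n})|\le e^{-\sigma^2y^2/4}$ for $|y|\le\delta\sqrt{b_n}$. The substitution $t=y/\sqrt{b_n}$ and dominated convergence now give

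$$
\sqrt{b_n}\int_{|t|\le\delta}h(t)f_n(t)\,dt\to h(0)\int_{\mathbb R}e^{-\sigma^2y^2/2}\,dy=\frac{\sqrt{2\pi}}{\sigma}\,h(0).
$$

The integral over $|t|>\delta$ is $o(b_n^{-1/2})$ by (A.3), applied with $\lambda>\delta_0$ so large that $h$ vanishes outside $[-\lambda\tau,\lambda\tau]$. $\square$

## 4 Proofs

*Proof of Theorem 1* We use the classical Fourier pair

$$
w(t)=\big(\max\{1-|t|,0\}\big)^2,\qquad
k(x)=\int_{\mathbb R}w(t)e^{itx}\,dt=\frac{4(x-\sin x)}{x^3},
$$

with $k(0)=2/3$. The formula for $k$ follows from two integrations by parts. The function $k$ is continuous and strictly positive, and $x^2k(x)\to4$ as $|x|\to\infty$. Hence $k$ is bounded and integrable, and

$$
g(x)=\frac{e^{-\tau x}}{k(x)}\,\mathbb I_{\{x\ge0\}}
$$

is bounded, and continuous except at $0$.

Define the finite positive measures

$$
\nu_n(dx)=\sigma\sqrt{2\pi b_n}\;k(x)\,Q_n(dx).
$$

For each real $s$, Fubini's theorem, Lemma 2 and Fourier inversion give, in turn,

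$$
\int e^{isx}\,\nu_n(dx)=\sigma\sqrt{2\pi b_n}\int w(t-s)f_n(t)\,dt\;\longrightarrow\;2\pi w(-s)=\int e^{isx}k(x)\,dx .
$$

By Lévy's continuity theorem,

$$
\int g\,d\nu_n\to\int g(x)k(x)\,dx=\int_0^\infty e^{-\tau x}\,dx=\frac1\tau . \tag{6}
$$

On the other hand, the definitions of $Q_n$, $\nu_n$ and $g$ give the identity

$$
\mathbb P(Z_n\ge a)=\mathbb P(Y_n\ge0)=\frac{\mathbb E\{e^{\tau Y_n}\}}{\sigma\sqrt{2\pi b_n}}\int g\,d\nu_n . \tag{7}
$$

Finally, (2) at $t=\tau$ shows that

$$
\mathbb E\{e^{\tau Y_n}\}=\exp\big(b_n(\varphi_n(\tau)-\tau a)\big)=\exp\big(-b_nI(a)+H(\tau)+o(1)\big).
$$

Substituting this and (6) into (7) proves (3). $\square$

*Proof of Theorem 2* For fixed $\lambda$, we have $\lambda\tau\le\pi/s_n$ for all large $n$, because $s_n\to0$. Thus (A′.3) gives (A.3) with $\delta_0=\delta_1$, as observed by Chaganty and Sethuraman (1993, Remark 3.4), and Theorem 1 applies. $\square$

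## References

Bahadur, R. R., Rao, R. R. (1960). On deviations of the sample mean. *Annals of Mathematical Statistics, 31*, 1015–1027.

Breiman, L. (1968). *Probability*. Reading: Addison-Wesley.

Chaganty, N. R., Sethuraman, J. (1993). Strong large deviation and local limit theorems. *Annals of Probability, 21*, 1671–1690.

Delbaen, F., Kowalski, E., Nikeghbali, A. (2015). Mod-$\varphi$ convergence. *International Mathematics Research Notices, 2015*, 3445–3485. arXiv:1107.5657.

Durrett, R. (2019). *Probability: Theory and examples* (5th ed.). Cambridge: Cambridge University Press.

Féray, V., Méliot, P.-L., Nikeghbali, A. (2016). *Mod-$\phi$ convergence: Normality zones and precise deviations*. Cham: Springer. arXiv:1304.2934.

Fernando, K., Hebbar, P. (2018). Higher order asymptotics for large deviations – Part I. arXiv:1811.06793.

Garnett, J. B. (2007). *Bounded analytic functions* (revised 1st ed.). New York: Springer.

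Joutard, C. (2013a). Strong large deviations for arbitrary sequences of random variables. *Annals of the Institute of Statistical Mathematics, 65*, 49–67.

Joutard, C. (2013b). A strong large deviation theorem. *Mathematical Methods of Statistics, 22*, 155–164.

Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge: Cambridge University Press.

Shepp, L. A. (1964). A local limit theorem. *Annals of Mathematical Statistics, 35*, 419–423.
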